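# How Large Must C Be? The Search Range in Parameter Selection of Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Automatic tools select the regularization parameter $C$ of a linear classifier by increasing it until nothing more seems to change. A starting value can be derived from the data, but the final value is usually guessed. We ask how large it must be for $l$ instances with $n$ bounded integer features. For linear SVM in a fixed dimension, a polynomial in $l$ suffices. For logistic regression, the answer is a tower of exponentials. Except on instances whose predicted probability tends to exactly $1/2$, labels are final once $C$ exceeds a tower of $n-1$ exponentials topped by $O(\log l)$. All predicted probabilities are within $\epsilon$ of their limits after a tower of $n$ exponentials topped by $O(\log(l/\epsilon))$. Both bounds are tight in every dimension $n\ge2$, up to the constant at the top. We also show that stopping earlier can lose a constant amount of cross-validation accuracy, and that in a fixed dimension a grid of polynomial size covers the whole range.

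**Keywords:** regularization parameter; logistic regression; cross validation

## 1. INTRODUCTION

Logistic regression (LR) and linear SVM depend on a parameter $C$ that weights the training loss. It is commonly chosen by cross validation (CV) over a sequence

$$C_{\min},\ \Delta C_{\min},\ \Delta^2C_{\min},\ \ldots,\ C_{\max}. \tag{1}$$

Chu et al. [2] made this search automatic, and Hsia and Lin [3] extended it to regression. In [2], the two ends of (1) are treated differently. A short calculation gives $C_{\min}\approx1/(l\max_i\|x_i\|^2)$. No counterpart is derived for $C_{\max}$, which is set to $2^{10}$ and combined with a stopping condition. In this paper we look for the missing counterpart: *after which value of $C$ can the predictions no longer change?*

A small example shows what can happen. Train LR on the four positive instances

$$(1,0,0,0),\quad(1,1,0,0),\quad(1,1,1,0),\quad(1,1,1,1),$$

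and validate on the positive instance $(0,0,1,-3)$. The prediction is correct for all sufficiently large $C$, but it is wrong for every $C\le2^{8{,}000{,}000}$.

Several works have studied solutions under large $C$. For L1-loss SVM, the solution is eventually constant [6]. For LR, it converges on non-separable data [2], while on separable data its direction converges to the maximum-margin direction [9, 4]. These results do not answer our question for two reasons.

- A limit does not tell us when the last prediction changes.
- The limiting direction says nothing about instances orthogonal to it, such as the one above.

The closest work is by Soudry et al. [11], who study unregularized gradient descent on separable data. For degenerate data, they solve a sequence of maximum-margin problems and expand the iterates in iterated logarithms of time, up to a bounded remainder. We borrow this recursion and combine it with the splitting of data into separable and non-separable parts due to Ji and Telgarsky [5]. The expansion in [11] holds for a fixed data set with unspecified constants, so it gives no threshold. It also does not transfer directly, because the distance between gradient descent and the regularization path can diverge [12]. Another line of work certifies validation errors along a grid [10, 7], but it takes the interval of parameters as an input.

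We make two main contributions. First, we give an expansion of the LR solution that holds for all integer data, with a convergent remainder and an explicit error bound at finite $C$. Second, we use it to determine the worst-case search range in every dimension, with matching lower bounds. We know of no earlier bound on this range that covers all data of a given size.

Section 2 describes solutions under large $C$. Section 3 derives the range and a grid that covers it. Section 4 constructs data that need the whole range, and Section 5 concludes. Longer proofs are in the supplementary materials after the references.

### 1.1 Formulations and Notation

An instance $(y_i,x_i)$ enters the problem only through $z_i\equiv y_ix_i$, so we call $z_i$ itself an instance. A vector is *$B$-bounded* if its entries are integers in $[-B,B]$. Throughout, $n\ge2$, $B\ge1$ and $l\ge3$. The training set has at most $l$ instances, and all training and validation instances are $B$-bounded. Let $w_C$ minimize

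$$f(w;C)\equiv\frac12\|w\|^2+C\sum_i\xi(z_i^Tw), \tag{2}$$

where $\xi(t)$ is $\max(0,1-t)$ for L1 loss, $\max(0,1-t)^2$ for L2 loss, and $\log(1+e^{-t})$ for LR. The optimality condition for LR is

$$w=\sum_i\alpha_iz_i,\qquad\alpha_i\equiv\frac{C}{1+e^{z_i^Tw}}. \tag{3}$$

A validation instance $z$ is correctly classified if $z^Tw_C>0$. LR gives its label the probability $\sigma(z^Tw_C)$, where $\sigma(t)\equiv1/(1+e^{-t})$. We write $\exp^{(k)}$ for the $k$-fold composition of $\exp$, and $e_k$ for the $k$th coordinate vector.

## 2. OPTIMAL SOLUTIONS UNDER LARGE PARAMETERS

### 2.1 L1-loss and L2-loss SVM

For SVM, $w_C$ is a piecewise rational function of $C$. A routine root bound gives the following result, which we include for comparison.

**Theorem 1** *For L1 and L2 losses, the sign of $z^Tw_C$ is constant for $C>(2lnB)^{cn}$, where $c$ is an absolute constant.*

### 2.2 Logistic Regression

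For LR, the dual variables in (3) may grow at many different rates. We first group the instances by these rates.

#### 2.2.1 Levels of Training Instances

Let $A_0=E_0$ be the set of all training indices, and put $V_{-1}=\{0\}$ and $v_0=0$. For $k\ge1$, define

$$v_k\equiv\arg\min\{\|v\|\mid v\perp V_{k-1},\ z_i^Tv\ge1\ \ \forall i\in A_k\} \tag{4}$$

and $E_k\equiv\{i\in A_k\mid z_i^Tv_k=1\}$. For $k\ge0$, a *representation* is a vector $\lambda\ge0$ supported on $E_k$ such that $\sum_i\lambda_iz_i-v_k\in V_{k-1}$. Let $S_k$ be the union of the supports of all representations, and put

$$V_k\equiv V_{k-1}+\operatorname{span}\{z_i\mid i\in S_k\},\qquad A_{k+1}\equiv E_k\setminus S_k.$$

We stop at the first $r$ with $A_{r+1}=\emptyset$, and call $r$ the *depth* of the data. Lemma 2 in the supplementary materials shows that the construction is well defined, and that $v_1,\ldots,v_r$ are nonzero and mutually orthogonal. Hence $r\le n$. For $i\in S_k$,

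$$z_i^Tv_j=1\ \ (1\le j\le k),\qquad z_i^Tv_j=0\ \ (j>k). \tag{5}$$

Data that are non-separable in the sense of [2, Definition 1] have depth zero, since otherwise $z_i^Tv_1\ge0$ for all $i$.

#### 2.2.2 An Expansion at Finite C

Define positive numbers $s_0>s_1>\cdots$ by

$$s_0=C,\qquad s_ke^{s_k}=s_{k-1},\qquad\text{so that}\quad Ce^{-s_1-\cdots-s_k}=s_k. \tag{6}$$

Because $e^t\ge2t$, the inequality $2s_{k-1}\ge e^{2t}$ implies $s_k\ge t$. By induction,

$$C\ge\exp^{(k)}(2t)\quad\Longrightarrow\quad s_k\ge t. \tag{7}$$

We use the constants $\kappa\equiv(2nB)^{5n}$ and $M_0\equiv\kappa^{4n+15}$.

**Theorem 2** *For each training set there is a vector $u\in V_r$ with the following properties. Suppose $0\le p\le r$ and $s_p\ge M_0\log l$, and let $\rho\equiv w_C-\sum_{k=1}^ps_kv_k$.*

1. *If $z$ is $B$-bounded and $k\le p$ is the first index with $z^Tv_k\ne0$, then $z^Tw_C$ has the sign of $z^Tv_k$, and $|z^Tw_C|\ge s_k/(2\kappa)$.*
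2. *The projection of $\rho-u$ onto $V_p$ has norm at most $l^{M_0}/\sqrt{s_p}$. If $p=r$, this bound holds for $\rho-u$ itself.*

In particular,

$$w_C=s_1v_1+\cdots+s_rv_r+u+o(1).$$

For our purpose, the important point is that the threshold $M_0\log l$ is the same at every level. An exponential loss in passing from one level to the next would give a tower of the wrong height.

## 3. THE SEARCH RANGE FOR LOGISTIC REGRESSION

### 3.1 Upper Bounds of C

Call a validation instance *tied* if $z^Tw_C\to0$ as $C\to\infty$, that is, if its predicted probability tends to exactly $1/2$.

**Theorem 3** *There is a constant $M=M(n,B)$ such that, for every instance $z$ that is not tied, $z^Tw_C$ has a constant nonzero sign on*

$$C\ge\exp^{(n-1)}(M\log l).$$

*For data of depth $r$, the height $n-1$ can be replaced by $\min(r+1,n-1)$.*

Thus, if no validation instance is tied, the best CV accuracy over all $C>0$ is attained at or below this bound. For non-separable data, the bound is only $l^M$.

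For probabilities, no exception is needed and the constant is explicit.

**Theorem 4** *For every $z$ and every $0<\epsilon<1$, the probability $\sigma(z^Tw_C)$ is within $\epsilon$ of its limit whenever*

$$C\ge\exp^{(n)}\big(8M_0\log(l/\epsilon)\big).$$

To see this, note that (7) gives $s_n\ge4M_0\log(l/\epsilon)$, and apply Theorem 2 with $p=r$. If some $z^Tv_k\ne0$, the probability is within $e^{-s_n/(2\kappa)}\le\epsilon$ of its limit, which is $0$ or $1$. Otherwise, either $z=0$ or $r\le n-1$. In the latter case $s_r\ge e^{s_n}$, and

$$|z^Tw_C-z^Tu|\le\kappa l^{M_0}e^{-s_n/2}\le\epsilon.$$

### 3.2 A Grid That Covers the Range

The sequence (1) needs a tower of steps to reach these bounds. However, $C$ is the appropriate scale only at the start of the path, after which $s_1,s_2,\ldots$ take over in turn. This suggests using one geometric grid for each scale. For $0<\epsilon<1$, let $T\equiv(l/\epsilon)^{8M_0}$ and

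$$\mathcal G\equiv\{C\mid\log s_k\in T^{-2}\mathbb Z\cap[-3T,3T]\text{ for some }0\le k\le n\}.$$

**Theorem 5** *For every training set and every $C>0$, there is $C'\in\mathcal G$ such that $|\sigma(z^Tw_C)-\sigma(z^Tw_{C'})|\le\epsilon$ for all $B$-bounded $z$.*

The grid depends only on $n$, $B$, $l$ and $\epsilon$. It has at most $(n+1)(6T^3+1)$ points, which is polynomial in $l/\epsilon$ for fixed $n$ and $B$.

## 4. DATA THAT NEED THE WHOLE RANGE

### 4.1 Staircase Data

Let $t_k\equiv e_1+\cdots+e_k$ and $t_0\equiv0$. These vectors are the unary code of an ordinal feature. Write $\omega_k$ for the $k$th entry of $w_C$, and let $a_k\equiv C/(1+e^{t_k^Tw_C})$. Then $a_k$ is the dual variable of one copy of $t_k$, and $a_0=C/2$. Direct calculation gives

$$\frac{a_{k-1}}{a_k}=1+\sigma(t_{k-1}^Tw_C)\,(e^{\omega_k}-1). \tag{8}$$

**Lemma 1** *Suppose $a_k\le\omega_k\le la_k$ for $k=1,\ldots,d$ and all $C$. Then, for these $k$:*

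1. *$(1+e^{\omega_k})/2\le a_{k-1}/a_k<e^{\omega_k}$.*
2. *If $a_k\ge2$, then $C>\exp^{(k)}(\omega_k)\ge\exp^{(k)}(a_k)$.*
3. *$a_d\to\infty$ as $C\to\infty$.*

The first claim follows from (8), because $t_{k-1}^Tw_C\ge0$. If $a_k\ge2$, it gives $a_{k-1}\ge e^{\omega_k}\ge2$, and iterating proves the second claim. Finally, $a_{k-1}\le a_ke^{la_k}$, so a bound on $a_d$ implies a bound on $C$.

By (3), the hypothesis holds if the training set consists of one or more copies of each of $t_1,\ldots,t_n$.

We can now verify the example in Section 1. Its decision value is $a_3-2a_4$, which tends to $+\infty$ by Lemma 1. Suppose it is nonnegative. Then $e^{a_4}>2$. In units of $\log2$, we successively obtain

$$a_4>1,\quad a_3>2,\quad\omega_3>3,\quad a_2>9,\quad\omega_1>\omega_2>12.$$

Hence $\sigma(t_k^Tw_C)>0.999$ for $k\ge1$. Using (8) again, in the same units, gives $a_2>15.98$, $\omega_2>18.98$ and $a_1>8\times10^6$. Therefore $C>e^{a_1}>2^{8{,}000{,}000}$.

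### 4.2 Tightness of the Upper Bounds

**Theorem 6** *Let $l\ge2n$ and $0<\epsilon\le0.1$. For each statement below, there are $l$ training instances in $\{0,1\}^n$ and a $3$-bounded $z$ with $z^Tw_C\to+\infty$ for which it holds.*

1. *$z$ is misclassified for all $C\le\exp^{(n-1)}(2\log l)$.*
2. *$\sigma(z^Tw_C)<1-\epsilon$ for all $C\le\exp^{(n)}(\frac12\log(l/\epsilon))$.*

Put $q=l-n+1\ge l/2$. For the first statement, take $q$ copies of $t_n$, one copy of every other $t_k$, and $z=e_{n-1}-3e_n$. Then $z^Tw_C=a_{n-1}-2qa_n$, which tends to $+\infty$ by Lemma 1. If it is nonnegative, then $e^{\omega_n}>2q\ge l$. Hence

$$a_{n-1}\ge2qa_n=2\omega_n>2\log l,$$

and Lemma 1 gives $C>\exp^{(n-1)}(2\log l)$.

For the second statement, take $q$ copies of $t_{n-1}$, one copy of every other $t_k$, and $z=e_n$. Now $z^Tw_C=\omega_n=a_n\to\infty$. If $\sigma(\omega_n)\ge1-\epsilon$, then $1+e^{\omega_n}\ge1/\epsilon$ and $a_n\ge2$. Thus $a_{n-1}\ge1/\epsilon$ and $\omega_{n-1}\ge q/\epsilon\ge\sqrt{l/\epsilon}$. Lemma 1 with $k=n-1$ finishes the proof.

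Table 1 collects the results.

**Table 1:** Worst-case value of $C$ after which predictions have settled, for fixed $n\ge2$ and $B\ge3$. The rows on LR labels exclude tied instances.

| Setting | Value |
|---|---|
| SVM labels | $l^{O(1)}$ |
| LR labels, non-separable data | $l^{O(1)}$ |
| LR labels, all data | $\exp^{(n-1)}(\Theta(\log l))$ |
| LR probabilities, all data | $\exp^{(n)}(\Theta(\log(l/\epsilon)))$ |

### 4.3 Cross Validation with Random Folds

Theorem 6 concerns a single held-out instance. In CV, every instance is also used for training, and one error hardly matters. The next theorem shows that the effect survives both differences.

**Theorem 7** *Fix $K\ge2$. For all integers $H\ge1$ and $J\ge H^4$, there is a $1$-bounded data set with $O(J)$ instances and features that has the following property. Assign the instances to $K$ folds independently and uniformly. With probability tending to one as $J\to\infty$, the CV accuracy is constant on $C\le\exp^{(H)}(1)$, and it is at least four percentage points higher for all sufficiently large $C$.*

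We use features $e_1,\ldots,e_H$, $e'_1,\ldots,e'_J$ and $e_*$. With $m=\lceil\sqrt J\rceil$, the data consist of

- $m$ copies of each of $t_1,\ldots,t_H$;
- a *link* $t_H+e'_j$ and a *probe* $e'_j-e_*$ for each $j\le J$;
- $9J$ copies of $e_*$ and $m$ copies of $-e_*$.

Thus $l=(11+o(1))J$. By a union bound and the law of large numbers, the following hold with probability tending to one. Every training set contains each $t_k$, a copy of $-e_*$, and at least $4(J+m+1)$ copies of $e_*$. Moreover, at least $0.45J$ probes lie in a different fold from their link.

Fix a training set, and let $\beta$ be the weight of $e_*$. By (3), all other weights are nonnegative, and $\omega_1,\ldots,\omega_H$ are positive. If $\beta\le1$, each copy of $e_*$ has dual variable at least $C/4$. Every dual variable is below $C$, so (3) then gives $\beta\ge C$. Hence $\beta\ge\min(1,C)$ in all cases. Since $\beta>0$, the copies of $e_*$ must outweigh those of $-e_*$ in (3), which gives $e^\beta\le l$.

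It follows that the label of a validation instance can depend on $C$ only if it is a probe whose link is in the training set. Regard that link as step $H+1$ of the staircase. Every training instance containing the $k$th feature has decision value at least that of $t_k$, so Lemma 1 applies with $d=H+1$. The probe has decision value $a_{H+1}-\beta$, which tends to $+\infty$.

If this value is nonnegative, then $a_{H+1}\ge1$, because $a_{H+1}<C$. Lemma 1 now gives $a_H>1.85$, $a_{H-1}>e$ and $C>\exp^{(H)}(1)$. The theorem follows from $0.45/11>0.04$.

The stopping condition of [2] cannot detect this gain. It tests whether

$$\|\nabla f(w_{C/\Delta};C)\|\le\epsilon\|\nabla f(0;C)\|$$

for three consecutive values of $C$. The left side equals $(\Delta-1)\|w_{C/\Delta}\|$, which is at most $(\Delta-1)\sqrt{2Cl}$. For integer data, the right side is at least $\epsilon C/2$ unless $w_C\equiv0$. The inequality therefore holds for every $C\ge8(\Delta-1)^2l/\epsilon^2$.

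## 5. CONCLUSIONS

Two issues remain open.

- Theorem 3 does not cover the labels of tied instances. Their signs depend on the $o(1)$ term of the expansion, which we bound only from above.
- We have not optimized the dependence of $M$ and $M_0$ on $n$ and $B$. The grid in Theorem 5 is not proposed for practical use.

Our lower bounds are worst-case results, and they do not contradict the good empirical behavior reported in [2]. They do explain why a formula for $C_{\max}$ is harder to find than one for $C_{\min}$. For LR, any formula in $n$, $l$ and $B$ that is safe for all data must gain one exponential with each feature.

---

# Supplementary Materials

## I. PROOFS

We use two standard facts [1].

- *Cauchy's bound.* If a nonzero integer polynomial has coefficients of absolute value at most $Q$, then its nonzero roots have modulus between $1/(1+Q)$ and $1+Q$.
- *The Tarski–Seidenberg theorem.* If a set is described by the signs of finitely many integer polynomials, then so is each of its coordinate projections.

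Note that $\kappa>10^6$, $\kappa\ge100n$, and $\|z\|\le\kappa$ for every $B$-bounded $z$.

### I.1 Proof of Theorem 1

For L2 loss, let $A=\{i\mid z_i^Tw_C<1\}$. Then

$$w_C=\Big(I+2C\sum_{i\in A}z_iz_i^T\Big)^{-1}2C\sum_{i\in A}z_i.$$

For L1 loss, choose a dual solution whose free set $F=\{i\mid0<\alpha_i<C\}$ is minimal. The free instances are linearly independent. Indeed, $\sum_Fd_iz_i=0$ implies $\sum_Fd_i=\sum_Fd_iz_i^Tw_C=0$, so moving along a nonzero such $d$ would preserve optimality and shrink $F$. Given $F$ and $\{i\mid\alpha_i=C\}$, the equations $z_i^Tw=1$ for $i\in F$ therefore determine $\alpha$ and $w$ as affine functions of $C$.

In both cases, fix the index sets and apply Cramer's rule, whose denominators are positive. The optimality of the resulting formula and the sign of $z^Tw$ are determined by the signs of integer polynomials in $C$, with coefficients at most $Q=(2lnB)^{O(n)}$. These signs are constant for $C>1+Q$. Hence a formula that is optimal at one such $C$ is optimal at all of them, and it gives the same sign. ∎

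### I.2 Properties of the Levels

Let $U_k\equiv V_k\cap V_{k-1}^\perp$, and let $P_k$ be the orthogonal projection onto $U_k$.

**Lemma 2** *Problem (4) is feasible whenever $A_k\ne\emptyset$. Each level has a representation with support $S_k$, and $v_k\in U_k$.*

**Proof.** We use induction on $k$. A representation exists: take $\lambda=0$ for $k=0$, and the multipliers of (4) for $k\ge1$. Averaging representations gives one, $\lambda$, with support $S_k$. Consequently $v_k\in U_k$.

Suppose the next problem is infeasible. By Gordan's theorem, some nonzero $\mu\ge0$ supported on $A_{k+1}$ satisfies $\sum\mu_iz_i\in V_k$. Choose $c$ supported on $S_k$ with $\sum(\mu_i-c_i)z_i\in V_{k-1}$. For small $t>0$, the vector $\lambda+t(\mu-c)$ is a representation whose support is not contained in $S_k$, a contradiction. ∎

The second part of the next lemma uses a sign-preserving decomposition in the manner of [8].

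**Lemma 3** *For $0\le k\le r$:*

1. *$\|v_k\|\le\kappa$, and $v_k$ is rational with a common denominator at most $\kappa$.*
2. *For every nonzero $a\in U_k$, there is an integer vector $h\in U_k$ with $\|h\|\le\kappa$ and $h^Ta>0$ such that, whenever $z_i^Th\ne0$, the number $z_i^Ta$ has the same sign and $|z_i^Ta|\ge\|a\|/\kappa$.*
3. *Every nonzero integer $h\in U_k$ has $z_i^Th\ne0$ for some $i\in S_k$. If $z_i^Th\ge0$ for all $i\in S_k$, then $v_k^Th\ge1/\kappa$.*

**Proof.** Choose a basis of $V_k$ among the instances in $S_0\cup\cdots\cup S_k$. In these coordinates, the inner product with an instance or a coordinate vector has integer coefficients at most $nB^2$. By Hadamard's inequality, determinants formed from such coefficients are at most $(nB)^{2n}$.

By (5), the inner products of $v_k$ with the basis vectors are $0$ or $1$. Cramer's rule gives part 1.

For part 2, consider the cone of all $h\in U_k$ such that, for every instance or coordinate vector $g$, the number $g^Th$ is zero or has the sign of $g^Ta$. This cone is pointed and contains $a$. Hence $a=\sum_jc_jh_j$ with $c_j>0$ and at most $n$ extreme rays $h_j$. Each ray spans the solution space, within $V_k$, of some equations $g^Th=0$. By Cramer's rule, we may take $h_j$ integral with

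$$\|h_j\|\le n^{3/2}B(nB)^{2n}\le\kappa/n.$$

The largest $c_j$ is then at least $\|a\|/\kappa$. There is no cancellation in $g^Ta=\sum_jc_jg^Th_j$, so the corresponding $h_j$ has the stated properties.

For part 3, a nonzero $h\in U_k$ cannot be orthogonal to all of $V_k$, which gives the first claim. A representation with support $S_k$ gives $v_k^Th=\sum_{S_k}\lambda_iz_i^Th$. Under the stated condition this is positive, and hence at least $1/\kappa$ by part 1. ∎

Put $g_0(t)=1/(1+e^t)$ and $g_k(t)=e^{-t}$ for $k\ge1$. Define

$$G_k(\rho)\equiv v_k-\sum_{i\in S_k}g_k(z_i^T\rho)P_kz_i,\qquad R_k\equiv\kappa^{4k+4}\log l.$$

Note that $G_k(\rho)$ depends only on $P_0\rho,\ldots,P_k\rho$.

**Lemma 4** *Suppose $\|P_j\rho\|\le R_j$ for $j<k$ and $\|P_k\rho\|=R_k$. Then the vector $h$ given by Lemma 3 for $a=P_k\rho$ satisfies $h^TG_k(\rho)\ge1/(2\kappa)$.*

**Proof.** If $i\in S_k$ and $z_i^Th\ne0$, then $z_i^T\rho$ has the same sign, and its absolute value is at least

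$$R_k/\kappa-\kappa\sum_{j<k}R_j\ \ge\ \tau\equiv\kappa^2\log l.$$

The terms with $z_i^Th>0$ therefore contribute at least $-l\kappa^2e^{-\tau}\ge-1/(2\kappa)$ to $h^TG_k(\rho)$. It remains to show that the other terms and $v_k^Th$ together contribute at least $1/\kappa$.

If some $z_i^Th\le-1$, they contribute at least $1/2$ when $k=0$, and at least $e^\tau-\kappa^2$ when $k\ge1$. Otherwise, part 3 of Lemma 3 applies. ∎

### I.3 Proof of Theorem 2

We minimize $f$ over a product of balls around $\sum_{k\le p}s_kv_k$ and show that no constraint is active. Write

$$s=s_p,\qquad N=\kappa^{4n+6}\log l,\qquad N'=N+\log s.$$

The hypothesis says that $s\ge\kappa^9N$. Since $\log t\le\sqrt t$, we have $\log t\le\kappa^{-11}t$ for all $t\ge s$, and $N'\le\kappa^{-8}s$.

Let $P_*$ be the projection onto $V_p^\perp$, and let

$$\Omega\equiv\{\rho\mid\|P_k\rho\|\le R_k\ (0\le k\le p),\ \ \|P_*\rho\|\le\kappa^2N'\}.$$

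For $\rho\in\Omega$, put $w=\sum_{k\le p}s_kv_k+\rho$ and $\alpha_i=C/(1+e^{z_i^Tw})$. The training indices are partitioned into $S_0,\ldots,S_p$, $A_{p+1}$ and $D\equiv\bigcup_{j=1}^p(A_j\setminus E_j)$.

**Step 1: estimates on $\Omega$.** Every $B$-bounded $z$ satisfies $|z^T(I-P_*)\rho|\le N$ and $|z^T\rho|\le2\kappa^3N'$. Also, $s_k\le\log s_j$ for $j<k\le p$. Hence, for $j\le p$,

$$\Big|z^T\Big(w-\sum_{k\le j}s_kv_k\Big)\Big|\le\kappa^3\log s_j+2\kappa^3N'\le\kappa^{-4}s_j. \tag{I.1}$$

If $i\in A_j\setminus E_j$, then $z_i^Tv_k=1$ for $1\le k<j$, and $z_i^Tv_j\ge1+1/\kappa$ by Lemma 3. From (6) and (I.1),

$$Ce^{-z_i^Tw}\le s_je^{-s_j/\kappa+\kappa^{-4}s_j}\le e^{-s_j/(2\kappa)}\le e^{-3N'}.$$

Both $\alpha_i$ and $C\xi(z_i^Tw)$ are at most $Ce^{-z_i^Tw}$, so

$$\sum_{i\in D}\alpha_i\le e^{-2N'},\qquad C\sum_{i\in D}\xi(z_i^Tw)\le e^{-2N'}. \tag{I.2}$$

For $i\in S_k$ with $k\le p$, and also for $i\in A_{p+1}$ with $k=p$, (6) gives

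$$\alpha_i=\frac{s_ke^{-z_i^T\rho}}{1+e^{-z_i^Tw}}. \tag{I.3}$$

If $k=0$, this equals $s_0g_0(z_i^T\rho)$. If $k\ge1$, then $z_i^Tw\ge s/2$ by (I.1). Therefore

$$\alpha_i\ge\tfrac12s_ke^{-N}\quad\text{and}\quad|\alpha_i/s_k-g_k(z_i^T\rho)|\le e^{N-s/2}\qquad(i\in S_k), \tag{I.4}$$

$$\alpha_i/s_k\le e^Ns_{k+1}/s_k\le e^{N-s}\qquad(i\in S_j,\ k<j\le p). \tag{I.5}$$

**Step 2: the component in $V_p^\perp$.** Let $\rho$ minimize $f(w;C)$ over $\Omega$. Compare it with the point of $\Omega$ obtained by replacing $P_*\rho$ with $2N'v_{p+1}$, or with $0$ if $p=r$. The losses on $S_0,\ldots,S_p$ do not change. At the new point, the losses on $A_{p+1}$ contribute at most $lse^{N-2N'}\le1$ to $f$, and those on $D$ contribute at most $1$. Thus $\frac12\|P_*\rho\|^2\le2\kappa^2N'^2+2$.

The constraint on $P_*\rho$ is therefore inactive, and

$$\|P_*\rho\|\le3\kappa N',\qquad P_*\rho=\sum_{i\in A_{p+1}\cup D}\alpha_iP_*z_i. \tag{I.6}$$

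If $p<r$, taking the inner product with $v_{p+1}$ and using (I.2) gives

$$\sum_{i\in A_{p+1}}\alpha_i\le4\kappa^2N'. \tag{I.7}$$

If $p=r$, this sum is empty, and (I.2) gives $\|P_*\rho\|\le\kappa/s$.

**Step 3: the components in $U_k$.** For $k\le p$,

$$P_k\nabla f(w;C)=s_kv_k+P_k\rho-\sum_i\alpha_iP_kz_i,$$

and instances in $S_0,\ldots,S_{k-1}$ do not contribute. By (I.2), (I.4), (I.5) and (I.7),

$$\Big\|\frac{P_k\nabla f}{s_k}-G_k(\rho)\Big\|\le\frac Ns+l\kappa e^{N-s/2}+\frac{\kappa(4\kappa^2N'+1)}s\le\eta\equiv\frac{\kappa^4N'}s.$$

Note that $\eta\le\kappa^{-4}$. If $\|P_k\rho\|=R_k$, Lemma 4 gives $h\in U_k$ with $h^TP_k\rho>0$ and

$$h^T\nabla f/s_k\ge1/(2\kappa)-\kappa\eta>0.$$

Then $-h$ is a feasible descent direction, which is impossible.

Hence no constraint is active, and $w=w_C$. All the estimates above therefore hold at $w_C$, and $\|G_k(\rho)\|\le\eta$ for $k\le p$. Part 1 of the theorem follows from (I.1), because a nonzero $z^Tv_k$ has absolute value at least $1/\kappa$.

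**Step 4: the limit.** Take $p=r$ and let $C\to\infty$. Then $\eta\to0$ and $P_*\rho\to0$, while the other components stay bounded. Any limit point $u$ satisfies $\|P_ku\|\le R_k$ and

$$u\in V_r,\qquad G_0(u)=\cdots=G_r(u)=0. \tag{I.8}$$

Return to general $p$, and put $d=\rho-u$. By the mean value theorem, for $k\le p$,

$$G_k(\rho)-G_k(u)=\sum_{i\in S_k}c_i(z_i^Td)P_kz_i,\qquad\tfrac14e^{-N}\le c_i\le e^N. \tag{I.9}$$

Parts 2 and 3 of Lemma 3 give $\sum_{S_k}(z_i^TP_kd)^2\ge\|P_kd\|^2/\kappa^2$. Taking the inner product of (I.9) with $P_kd$, we obtain

$$\|P_kd\|\le4\kappa^2e^N\Big(\eta+l\kappa^2e^N\sum_{j<k}\|P_jd\|\Big)\le(e^{3N}-1)\Big(\eta+\sum_{j<k}\|P_jd\|\Big).$$

By induction and $\eta\le e^N/\sqrt s$,

$$\eta+\sum_{k\le p}\|P_kd\|\le e^{3(n+1)N}\eta\le l^{M_0}/\sqrt s.$$

If $p=r$, we also have $\|P_*d\|\le\kappa/s\le\eta$. This proves part 2. ∎

We will also need that (I.8) has only one solution. For any two solutions, the identity in (I.9) holds with some $c_i>0$. It shows successively that their difference has no component in $U_0,U_1,\ldots,U_r$.

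### I.4 Proof of Theorem 3

We first show that a nonzero limiting decision value cannot be too small.

**Lemma 5** *There is $M_1=M_1(n,B)$ such that every $B$-bounded $z$ satisfies $z^Tu=0$ or $|z^Tu|\ge l^{-M_1}$.*

**Proof.** Fix $z$ and the set of distinct training vectors. For given $n$ and $B$, there are only finitely many such choices. The vectors $v_k$, the spaces $V_k$ and the level of each training vector do not depend on the multiplicities $\mu$ of the training vectors.

Each $P_k$ is rational, and $V_r^\perp$ has an integer basis. Hence (I.8) is a system of rational equations, with rational coefficients, in $\mu$ and the positive variables $e^{u_1},\ldots,e^{u_n}$. The number $\gamma=e^{z^Tu}-1$ is a rational function of the same variables. By the Tarski–Seidenberg theorem, the set of possible pairs $(\mu,\gamma)$ is described by the signs of finitely many integer polynomials.

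For our multiplicities $\mu$, exactly one $\gamma$ is possible. One of the polynomials, specialized at $\mu$, must therefore vanish at $\gamma$ without vanishing identically. Otherwise all the signs would be constant near $\gamma$. The coefficients of this polynomial are integers of size $l^{O(1)}$, where the constant depends only on $n$ and $B$. Cauchy's bound gives $\gamma=0$ or $|\gamma|\ge l^{-O(1)}$. Finally, $|z^Tu|\ge\min(1,|\gamma|/2)$. ∎

We now prove the theorem. Since $w_C$ is continuous in $C$, it suffices to show that if $z\ne0$ and $z^Tw_C=0$ for some $C$ in the stated range, then $z$ is tied. Let $p=\min(r,n-1)$ and $M\ge2M_0$. By (7), Theorem 2 applies, and its first part gives $z\perp v_1,\ldots,v_p$.

**Case 1: $r\le n-2$.** Here $s_r\ge e^{s_{r+1}}\ge l^{M/2}$, so Theorem 2 gives $|z^Tu|\le\kappa l^{M_0-M/4}$. For large enough $M$, Lemma 5 forces $z^Tu=0$. Since $z\perp v_1,\ldots,v_r$, the instance is tied.

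In the remaining cases $p=n-1$, and $z,v_1,\ldots,v_{n-1}$ form an orthogonal basis. Thus $w_C\in\operatorname{span}\{v_1,\ldots,v_{n-1}\}$. We have

$$\mathbb R^n=U_0\oplus\cdots\oplus U_{n-1}\oplus V_{n-1}^\perp\quad\text{and}\quad v_k\in U_k.$$

A dimension count shows that $z$ lies in a single summand.

**Case 2: $z\in V_{n-1}^\perp$.** If $r=n-1$, then $z^Tu=0$ because $u\in V_r$, so $z$ is tied.

If $r=n$, then $z$ is parallel to $v_n$ and $P_*\rho=0$. By (I.3), every $i$ in the nonempty set $A_n$ has $\alpha_i\ge\frac12se^{-N}$. Together with (3) and (I.2), this gives the contradiction

$$0=v_n^Tw_C\ge\tfrac12se^{-N}-\kappa^2e^{-2N'}>0.$$

**Case 3: $z\in U_j$ for some $j\le n-1$.** Then $V_{n-1}=\mathbb R^n$ and $r=n-1$. By (5), all instances in $S_j$ have the same decision value. They therefore share one dual value $\alpha$, and $\alpha\ge\frac12s_je^{-N}$ by (I.4).

Let $q=\sum_{i\in S_j}z_i^Tz$. Multiplying (3) by $z$ and using (I.2) and (I.5), we get

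$$\alpha|q|\le l\kappa^2s_je^{N-s}+\kappa^2e^{-2N'}<\alpha.$$

Because $q$ is an integer, $q=0$.

Write $u=u'+\tau z$ with $u'\in\operatorname{span}\{v_1,\ldots,v_{n-1}\}$. By (5), $z_i^Tu'$ takes a common value $c$ on $S_j$. From (I.8),

$$0=z^TG_j(u)=-\sum_{i\in S_j}g_j(c+\tau z_i^Tz)\,z_i^Tz.$$

The right side is strictly increasing in $\tau$ by part 3 of Lemma 3. It vanishes at $\tau=0$ because $q=0$. Hence $z^Tu=0$, and $z$ is tied. ∎

### I.5 Proof of Theorem 5

If $s_r\ge T$, choose any $C'\in\mathcal G$ that also has $s_r\ge T$, and apply Theorem 2 with $p=r$. If $C\le1/T$, choose $C'\in\mathcal G$ with $C'\le1/T$, and use $\|w_C\|\le\sqrt{2lC}$.

Otherwise, let $p$ be the largest index with $s_p\ge T$, or $p=0$ if there is none. Then $-T\le\log s_p\le2T$. Define $C'\in\mathcal G$ by rounding $\log s_p$ up to a multiple of $T^{-2}$.

Suppose $p=0$. Differentiating the optimality condition gives

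$$\frac{dw_C}{d\log C}=(\nabla^2f)^{-1}w_C,$$

whose norm is at most $\|w_C\|$. On $[C,C']$, the norm of the solution is at most $\kappa^2T$. This follows from the bound $\sqrt{2lC}$ for parameters below $T$, and from $\|P_0\rho\|\le R_0$ and (I.6) for those above $T$. Hence $\|w_C-w_{C'}\|\le\kappa^2/T$, which suffices.

Now suppose $p\ge1$, and use the notation of Section I.3. If $z^Tv_k\ne0$ for some $k\le p$, part 1 of Theorem 2 places both probabilities within $e^{-T/(2\kappa)}$ of the same value. Otherwise $z^Tw_C=z^T\rho$, and it suffices to compare the two remainders. By part 2, their $V_p$ components differ by at most $2l^{M_0}/\sqrt s\le\epsilon/\kappa$.

Let $b$ and $\tilde b$ be their $V_p^\perp$ components, and let $\alpha$ and $\tilde\alpha$ be the two dual solutions. For $i\in A_{p+1}$, (I.3) gives

$$\log\alpha_i+z_i^Tb=\log s-z_i^T(I-P_*)\rho-\log(1+e^{-z_i^Tw_C}).$$

From $C$ to $C'$, the right side changes by at most $\delta\equiv T^{-2}+3\kappa l^{M_0}/\sqrt s$. Since $(\alpha_i-\tilde\alpha_i)(\log\alpha_i-\log\tilde\alpha_i)\ge0$,

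$$(\alpha_i-\tilde\alpha_i)\,z_i^T(b-\tilde b)\le\delta(\alpha_i+\tilde\alpha_i).$$

Using (I.2), (I.6) and (I.7) at both parameters, we obtain

$$\|b-\tilde b\|^2=\sum_{i\in A_{p+1}\cup D}(\alpha_i-\tilde\alpha_i)\,z_i^T(b-\tilde b)\le\kappa^3N'\delta.$$

Because $N'\le\min(3T,2s^{1/4})$ and $s\ge T$, this is at most $\kappa^5l^{M_0}T^{-1/4}\le(\epsilon/\kappa)^2$. Therefore $|z^T(w_C-w_{C'})|\le2\epsilon$, and the theorem follows because $\sigma$ is $\frac14$-Lipschitz. ∎
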